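\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\mI}{\mathrm{I}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\|\,#2\right)}
\newcommand{\lrn}[1]{\left\|#1\right\|}

\title{Does Acceleration for MCMC Need a Modified Lyapunov Functional?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ma, Chatterji, Cheng, Flammarion, Bartlett and Jordan that, under a log-Sobolev inequality, the underdamped Langevin algorithm reaches accuracy $\epsilon$ in Kullback-Leibler (KL) divergence in $\mathcal{O}(\sqrt{d/\epsilon}\,\ln(d/\epsilon))$ steps. We add a cubic polynomial to the trajectory and optimize over its new starting point. This shows that the KL divergence itself contracts over one unit of rescaled time, up to the mean squared error in the gradient. The argument covers the original algorithm with its original step size, and it does not use the assumption that the Hessian is Lipschitz.
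\end{abstract}

\section{Introduction}
Momentum speeds up gradient methods in optimization, and it does the same for gradient-based Markov chain Monte Carlo (MCMC). For a smooth target on $\R^d$ that satisfies a log-Sobolev inequality, the standard guarantee for the overdamped Langevin algorithm is KL accuracy $\epsilon$ after about $d/\epsilon$ steps~\citep{VW}. Ma et al.~\citep[Theorem~1]{Ma} showed that about $\sqrt{d/\epsilon}$ steps suffice for the underdamped algorithm of~\citep{Cheng}.

The difficulty is that noise enters only through the momentum, so the time derivative of the KL divergence can vanish away from equilibrium. Following Villani's hypocoercivity method~\citep{Villani}, the proof in~\citep{Ma} adds a weighted Fisher information to the objective. Differentiating this functional along the algorithm calls for commutator identities, matrix inequalities, the gradient of a conditional expectation of the past given the present, and a Lipschitz Hessian.

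Later work avoids parts of this calculation. Zhang et al.~\citep{Zhang} control the discretization by Girsanov's theorem and need no Lipschitz Hessian. They keep the Lyapunov functional of~\citep{Ma} for the diffusion, and obtain a guarantee in KL divergence for strongly log-concave targets and in total variation under a log-Sobolev inequality. Altschuler, Chewi and Zhang~\citep{ACZ} use couplings to compare the algorithm with the diffusion in KL divergence. Lu~\citep{Lu} and Li and Lu~\citep{LL1,LL2} replace the Fisher information by a corrector built from optimal transport. They obtain sharp continuous-time rates, and \citep{LL1,LL2} allow perturbed forces, but these decay estimates require the potential to be convex or its negative curvature to be smaller than its Talagrand constant.

Can the theorem of~\citep{Ma} be proved in full while tracking nothing but the KL divergence?

We show that it can, by combining two classical ideas. The first is the polynomial shift that Guillin and Wang~\citep{GW} used to prove Harnack inequalities for kinetic diffusions. It lets us move the starting point of a trajectory from $z$ to any $z'$ at a KL cost of order $\|z-z'\|^2$. As in~\citep{ACZ}, the same change of measure pays for the discretization error. Minimizing over $z'$ produces an infimal convolution. The second idea, due to Bobkov, Gentil and Ledoux~\citep{BGL}, is that a log-Sobolev inequality makes infimal convolution hypercontractive; they also relate it to Harnack inequalities for reversible diffusions. Together the two give a strict contraction of the KL divergence (Proposition~\ref{prop:contraction}), and the theorem follows by summing a geometric series (Theorem~\ref{thm:main}).

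Our contribution is this combination, and we include proofs of both ingredients. Wang~\citep{Wang} also derives entropy decay for kinetic diffusions from a Harnack inequality. His argument uses a contractive coupling, which our assumptions do not provide.

\section{Preliminaries}
This section fixes the assumptions and states the general facts about KL divergence that the proof uses.

\subsection{Problem setting}
The target density is $\p^*(\theta)\propto e^{-U(\theta)}$ on $\R^d$. For a probability measure $\nu$ and a positive function $G$, write $\Ent_\nu(G)=\int G\ln G\,\rd\nu-\int G\,\rd\nu\cdot\ln\int G\,\rd\nu$.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} The target satisfies a log-Sobolev inequality with constant $\rho>0$: for smooth positive $G$,
\[
\Ent_{\p^*}(G)\le\frac1{2\rho}\int\frac{\lrn{\nabla G}^2}{G}\,\rd\p^*.
\]
\item\label{A2} $U\in C^2(\R^d)$, and $\nabla U$ is $L_G$-Lipschitz.
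\item\label{A3} $U(0)=0$, $\nabla U(0)=0$, and $\ln\int e^{-U(\theta)}\rd\theta\le C_Nd+C_M$.
\end{enumerate}
These are the assumptions of~\citep{Ma}, except that we omit the requirement that $\nabla^2U$ be $L_H$-Lipschitz. The number $L_H$ will appear only because the step size in~\citep{Ma} depends on it. Assumption~\ref{A3} serves only to bound the initial error. Appendix~\ref{app:local} gives the constants for locally nonconvex potentials. We also use the following standard relation, proved in Appendix~\ref{app:facts}.

\begin{fact}\label{fact:rho}
Under \ref{A1} and \ref{A2}, $\rho\le L_G$.
\end{fact}

\subsection{KL divergence and change of measure}
We use three standard properties of the KL divergence.
\begin{enumerate}
\item \emph{Data processing.} Applying the same measurable map to two measures does not increase their KL divergence.
\item \emph{The Donsker--Varadhan formula}~\citep[Lemma~1.4.3]{DE}. With $C_b$ the bounded continuous functions,
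\begin{equation}\label{eq:DV}
\KL{\mu}{\nu}=\sup_{f\in C_b}\left\{\int f\,\rd\mu-\ln\int e^f\,\rd\nu\right\}.
\end{equation}
By truncation, $\int f\,\rd\mu\le\KL{\mu}{\nu}+\ln\int e^f\rd\nu$ also holds for every continuous $f\ge0$.
\item \emph{Girsanov's bound}~\citep[Proposition~1]{Lehec}. If $W$ is a standard Brownian motion and $u$ is progressively measurable, then, for laws of paths on $[0,T]$,
\begin{equation}\label{eq:girsanov}
\KL{\mathrm{Law}\Big(W+\int_0^\cdot u_t\,\rd t\Big)}{\mathrm{Law}(W)}\le\frac12\,\E\int_0^T\lrn{u_t}^2\rd t.
\end{equation}
This inequality requires no Novikov condition.
\end{enumerate}

\subsection{Log-Sobolev inequality and infimal convolution}
For $g\in C_b(\R^n)$ and $s>0$, define
\[
Q_sg(z)=\inf_{z'\in\R^n}\left\{g(z')+\frac{\lrn{z-z'}^2}{2s}\right\}.
\]
The contraction will come from the following case of the theorem of Bobkov, Gentil and Ledoux~\citep{BGL}. Its proof is one differentiation in $s$, which we recall in Appendix~\ref{app:BGL}.

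\begin{lemma}\label{lem:BGL}
Let $\nu$ be a probability density on $\R^n$ that satisfies a log-Sobolev inequality with constant $\alpha$. For every probability measure $\mu$, every $g\in C_b(\R^n)$ and every $s>0$,
\[
\int Q_sg\,\rd\mu\le\frac{\KL{\mu}{\nu}}{1+\alpha s}+\ln\int e^g\,\rd\nu.
\]
\end{lemma}

\section{Underdamped Langevin Algorithm as a Perturbed Contraction}
We regard the algorithm as the underdamped diffusion run with a slightly wrong force. We then prove a contraction estimate that holds whatever the error in the force is.

\subsection{The algorithm and its natural scale}
As in~\citep{Ma}, set $\gamma=2$ and $\xi=2L_G$. For a step size $h$ and $\tau\in[kh,(k+1)h]$, the algorithm follows
\begin{equation}\label{eq:alg}
\rd\theta_\tau=\xi r_\tau\,\rd\tau,\qquad
\rd r_\tau=-\gamma\xi r_\tau\,\rd\tau-\nabla U(\theta_{kh})\,\rd\tau+\sqrt{2\gamma}\,\rd B_\tau.
\end{equation}
This equation is linear within each step, so a step costs one gradient evaluation and one Gaussian draw. Let $\p_\tau$ be the law of $(\theta_\tau,r_\tau)$. From now on $\p^*$ denotes the joint target $\p^*(\theta,r)\propto\exp(-U(\theta)-\frac\xi2\lrn r^2)$, and $\p_\tau(\theta)$ and $\p^*(\theta)$ denote the position marginals.

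To remove the parameters, put
\[
Z_t=(X_t,V_t)=\sqrt\xi\,(\theta_{t/\xi},r_{t/\xi}),\qquad
F(x)=U(x/\sqrt\xi),\qquad \eta=\xi h,\qquad \alpha=\rho/\xi.
\]
With the standard Brownian motion $W_t=\sqrt\xi B_{t/\xi}$, Eq.~\eqref{eq:alg} becomes
\begin{equation}\label{eq:perturbed}
\rd X_t=V_t\,\rd t,\qquad
\rd V_t=\big(-\nabla F(X_t)-2V_t+\Delta_t\big)\rd t+2\,\rd W_t,
\end{equation}
where the error in the force is
\begin{equation}\label{eq:Delta}
\Delta_t=\nabla F(X_t)-\nabla F(X_{k\eta}),\qquad t\in[k\eta,(k+1)\eta).
\end{equation}
The target becomes $\mu^*(x,v)\propto\exp(-F(x)-\frac12\lrn v^2)$, and $\nabla F$ is $\frac12$-Lipschitz. The two factors of $\mu^*$ have log-Sobolev constants $\alpha$ and $1$, and $\alpha\le\frac12$ by Fact~\ref{fact:rho}. By tensorization~\citep[Chapter~5]{BGLbook}, $\mu^*$ has log-Sobolev constant $\alpha$. Rescaling preserves KL divergence, so the quantity to bound is
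\[
H(t):=\KL{\mathrm{Law}(Z_t)}{\mu^*}=\KL{\p_{t/\xi}}{\p^*}.
\]

The exact diffusion is Eq.~\eqref{eq:perturbed} with $\Delta=0$. Its transition kernel $P_T$ leaves $\mu^*$ invariant~\citep[Chapter~6]{Pavliotis}. Its drift is Lipschitz and its noise is additive, so it can be solved path by path: the state at time $T$ is a continuous function $\Phi_T(z,W)$ of the starting point and the driving path. In particular, $P_T$ maps $C_b$ to $C_b$.

\subsection{Contraction in KL divergence with an inexact force}
In this subsection $Z$ solves Eq.~\eqref{eq:perturbed} with $Z_0$ independent of $W$, and $\Delta$ is any progressively measurable function of $(Z_0,W)$. We write $\E_z$ and $\mathrm{Law}_z$ for expectation and law given $Z_0=z$, and set
\[
\err(T)=\E\int_0^T\lrn{\Delta_t}^2\rd t.
\]

\begin{proposition}\label{prop:contraction}
Under Assumptions~\ref{A1} and~\ref{A2},
\begin{subequations}
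\begin{align}
H(T)&\le H(0)+\frac14\err(T)&&\text{for all }T\ge0,\label{eq:stable}\\
H(T)&\le\frac{H(0)}{1+\alpha/12}+\frac14\err(T)&&\text{for all }T\ge1.\label{eq:contract}
\end{align}
\end{subequations}
\end{proposition}

To prove this, we compare the perturbed process with an exact diffusion started somewhere else.

\begin{lemma}\label{lem:shift}
Let $z,z'\in\R^{2d}$. If $T\ge1$, or if $T\ge0$ and $z'=z$, then
\[
\KL{\mathrm{Law}_z(Z_T)}{P_T(z',\cdot)}\le6\lrn{z-z'}^2+\frac14\,\E_z\int_0^T\lrn{\Delta_t}^2\rd t.
\]
\end{lemma}

\begin{proof}
Write $z'-z=(a,b)$ and define the $C^1$ curve
\[
\varphi_t=(1-t)^2\big((1+2t)\,a+t\,b\big)\quad\text{for }t\le1,\qquad \varphi_t=0\quad\text{for }t\ge1.
\]
Then $(\varphi_0,\dot\varphi_0)=(a,b)$ and $(\varphi_T,\dot\varphi_T)=(0,0)$. The shifted process $(X',V')=(X+\varphi,V+\dot\varphi)$ therefore starts at $z'$ and ends at $Z_T$. It satisfies $\rd X'_t=V'_t\,\rd t$ and
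\[
\rd V'_t=\big(-\nabla F(X'_t)-2V'_t\big)\rd t+2\,\rd W_t+(w_t+\Delta_t)\,\rd t,
\]
where $w_t=\ddot\varphi_t+2\dot\varphi_t+\nabla F(X_t+\varphi_t)-\nabla F(X_t)$. In other words,
\[
Z_T=\Phi_T\Big(z',\,W+\frac12\int_0^\cdot(w_t+\Delta_t)\,\rd t\Big).
\]
Since $\Phi_T(z',W)$ has law $P_T(z',\cdot)$, data processing and Eq.~\eqref{eq:girsanov} bound the divergence by
\[
\frac18\,\E_z\int_0^T\lrn{w_t+\Delta_t}^2\rd t
\le\frac14\,\E_z\int_0^T\lrn{w_t}^2\rd t+\frac14\,\E_z\int_0^T\lrn{\Delta_t}^2\rd t.
\]
It remains to bound $w$, which vanishes after time $1$. For $t<1$ we have $\ddot\varphi_t+2\dot\varphi_t=(12t^2-6)a+(6t^2-2t-2)b$. Integrating the inequality $\lrn{c_1a+c_2b}^2\le(c_1^2+c_2^2)\lrn{z-z'}^2$ gives
\[
\int_0^1\lrn{\ddot\varphi_t+2\dot\varphi_t}^2\rd t\le\frac{58}3\lrn{z-z'}^2,\qquad
\int_0^1\lrn{\varphi_t}^2\rd t\le\frac8{21}\lrn{z-z'}^2.
\]
As $\nabla F$ is $\frac12$-Lipschitz, the triangle inequality in $L^2[0,1]$ shows that, on every path,
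\[
\int_0^T\lrn{w_t}^2\rd t\le\Big(\sqrt{58/3}+\tfrac12\sqrt{8/21}\Big)^2\lrn{z-z'}^2\le24\lrn{z-z'}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contraction}]
Fix $f\in C_b$ and put $g=\ln P_Te^f\in C_b$. Invariance of $\mu^*$ gives $\int e^g\rd\mu^*=\int e^f\rd\mu^*$. Let $T\ge1$. By Eq.~\eqref{eq:DV} and Lemma~\ref{lem:shift}, for all $z$ and $z'$,
\begin{equation}\label{eq:harnack}
\E_zf(Z_T)\le g(z')+6\lrn{z-z'}^2+\frac14\,\E_z\int_0^T\lrn{\Delta_t}^2\rd t.
\end{equation}
The infimum over $z'$ of the first two terms is $Q_{1/12}\,g(z)$. Averaging over $Z_0$ and applying Lemma~\ref{lem:BGL}, we find
\[
\E f(Z_T)\le\E\,Q_{1/12}\,g(Z_0)+\frac14\err(T)
\le\frac{H(0)}{1+\alpha/12}+\ln\int e^f\rd\mu^*+\frac14\err(T).
\]
Taking the supremum over $f$ in Eq.~\eqref{eq:DV} proves Eq.~\eqref{eq:contract}. For any $T\ge0$, Eq.~\eqref{eq:harnack} still holds with $z'=z$, and Eq.~\eqref{eq:DV} gives $\E g(Z_0)\le H(0)+\ln\int e^f\rd\mu^*$. This proves Eq.~\eqref{eq:stable} in the same way.
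\end{proof}

\section{Convergence of the Underdamped Langevin Algorithm}
The algorithm in~\citep{Ma} starts from independent Gaussian vectors\footnote{The analysis in~\citep{Ma} takes $r_0\sim\mathcal N(0,\mI/\xi)$ instead. Everything below holds for either choice.}
\begin{equation}\label{eq:init}
\theta_0,r_0\sim\mathcal N(0,\mI/L_G).
\end{equation}
There $\rho$ is replaced by $\min\{\rho,1\}$, which preserves \ref{A1}, and the step size is
\begin{equation}\label{eq:h0}
h_0=\frac{\rho}{56\max\{24L_G^{3/2},L_H\}}\sqrt{\frac\epsilon D},\qquad
D=\max\big\{(\widetilde{C_N}+2)d,\;C_M\big\},\qquad
\widetilde{C_N}=C_N+\frac12\ln\frac{L_G}{2\pi}.
\end{equation}
Parts (ii) and (iii) of the following theorem contain Theorem~1 of~\citep{Ma}.

\begin{theorem}\label{thm:main}
Suppose that \ref{A1} and \ref{A2} hold, and run the algorithm~\eqref{eq:alg} with $\gamma=2$ and $\xi=2L_G$.
\begin{enumerate}[label=(\roman*)]
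\item If $\p_0$ has finite second moment and $0<h\le\frac18\sqrt{\rho/L_G^3}$, then for all $k\ge0$,
\begin{equation}\label{eq:main}
\KL{\p_{kh}(\theta)}{\p^*(\theta)}\le\KL{\p_{kh}}{\p^*}
\le2e^{-\rho kh/30}\,\KL{\p_0}{\p^*}+\frac{50L_G^3h^2d}{\rho}.
\end{equation}
\item Assume also \ref{A3}, start from Eq.~\eqref{eq:init}, and let $0<\epsilon\le2d$. For every step size $0<h\le h_*:=\frac1{12}\sqrt{\rho\epsilon/(L_G^3d)}$, both divergences are less than $\epsilon$ for all
\[
k\ge K:=\frac{30}{\rho h}\ln\frac{8D}\epsilon.
\]
If $\rho\le1$, then $h_0\le h_*$ for every $L_H\ge0$, and the choice $h=h_0$ gives
\begin{equation}\label{eq:K}
K=1680\max\left\{\frac{24L_G^{3/2}}{\rho^2},\frac{L_H}{\rho^2}\right\}\sqrt{\frac D\epsilon}\,\ln\frac{8D}\epsilon
=\mathcal O\left(\sqrt{\frac d\epsilon}\,\ln\frac d\epsilon\right).
\end{equation}
\item If $U$ is locally nonconvex with radius $R$ and strong convexity $m$ (Appendix~\ref{app:local}), then (ii) applies with $\rho=\min\{\frac m2e^{-16L_GR^2},1\}$ and $D=\max\{(2+\frac12\ln\frac{2L_G}m)d,\;4L_G^2R^2/m\}$. For $h=h_0$,
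\[
K=\mathcal O\left(\max\left\{\frac{L_G^{3/2}}{\rho^2},\frac{L_H}{\rho^2}\right\}\sqrt{\frac d\epsilon}\,\ln\frac d\epsilon\right).
\]
\end{enumerate}
\end{theorem}

As in~\citep{Ma}, the $\mathcal O$ notation treats $D/d$ as a constant; we read $\ln(d/\epsilon)$ as at least $1$. Equation~\eqref{eq:K} agrees with the explicit count in~\citep{Ma} up to a numerical factor inside the logarithm. The larger step $h=h_*$ gives
\[
K=360\left(\frac{L_G}\rho\right)^{3/2}\sqrt{\frac d\epsilon}\,\ln\frac{8D}\epsilon,
\]
which does not involve $L_H$. Up to logarithms, this is the KL rate that \citep{Zhang} obtains under strong log-concavity.

The proof occupies the next two subsections. We first bound $\err$ over one block of steps and then iterate Proposition~\ref{prop:contraction} over blocks. We may assume $H(0)<\infty$. In the rescaled variables the condition on $h$ in (i) reads $\eta^2\le\alpha/8$, so $\eta\le\frac14$. A block consists of $\lceil1/\eta\rceil$ steps, and its length is
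\[
T=\eta\lceil1/\eta\rceil\in[1,5/4].
\]

\subsection{Discretization error}
The error in the force is controlled by the velocity, and the velocity is controlled by the KL divergence. Absorbing the discretization error into the objective in this way is familiar from the overdamped case~\citep{VW,CELSZ}.

\begin{lemma}\label{lem:error}
Under the hypotheses of Theorem~\ref{thm:main}(i), the error~\eqref{eq:Delta} satisfies $\err(T)\le\eta^2\big(H(0)+d\big)$.
\end{lemma}

\begin{proof}
For $t\in[k\eta,(k+1)\eta)$, the Cauchy--Schwarz inequality gives
\[
\lrn{\Delta_t}^2\le\frac14\lrn{\int_{k\eta}^tV_s\,\rd s}^2\le\frac{t-k\eta}4\int_{k\eta}^{(k+1)\eta}\lrn{V_s}^2\rd s.
\]
Integrating over the block, we obtain
\[
\err(T)\le\frac{\eta^2}8\int_0^T\E\lrn{V_t}^2\rd t.
\]
This is finite, because $Z_0$ has finite second moment and $\nabla F$ grows at most linearly. Next apply the Donsker--Varadhan inequality to $\lrn v^2/4$, for which $\int e^{\lrn v^2/4}\rd\mu^*=2^{d/2}$. Together with Eq.~\eqref{eq:stable}, it yields
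\[
\E\lrn{V_t}^2\le4H(t)+2d\le4H(0)+2d+\err(T),\qquad0\le t\le T.
\]
Since $T\le\frac54$ and $\eta\le\frac14$, the last two displays imply $\err(T)\le\frac58\eta^2(H(0)+d)+\frac5{512}\err(T)$. Rearranging proves the lemma.
\end{proof}

\subsection{Overall convergence}
Insert Lemma~\ref{lem:error} into Eq.~\eqref{eq:contract}. Because $\alpha\le\frac12$ and $\eta^2\le\alpha/8$,
\[
\frac1{1+\alpha/12}+\frac{\eta^2}4\le1-\frac{2\alpha}{25}+\frac\alpha{32}\le1-\frac\alpha{24},
\qquad\text{so}\qquad
H(T)\le\Big(1-\frac\alpha{24}\Big)H(0)+\frac{\eta^2d}4.
\]
Every block starts at a grid point, from a law with finite second moment, and is driven by fresh Brownian increments. The same estimate therefore holds on every block, and
\[
H(jT)\le e^{-\alpha j/24}H(0)+\frac{6\eta^2d}\alpha,\qquad j=0,1,2,\dots
\]
For arbitrary $t\ge0$, let $j=\lfloor t/T\rfloor\ge\frac45t-1$. Applying Eq.~\eqref{eq:stable} and Lemma~\ref{lem:error} to the block that starts at $jT$ gives
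\[
H(t)\le H(jT)+\frac{\eta^2}4\big(H(jT)+d\big)
\le\frac{65}{64}H(jT)+\frac{\eta^2d}{8\alpha}
\le2e^{-\alpha t/30}H(0)+\frac{25}4\cdot\frac{\eta^2d}\alpha.
\]
At $t=k\eta$ we have $\alpha t=\rho kh$, and $\eta^2/\alpha=8L_G^3h^2/\rho$. This is the second inequality in Eq.~\eqref{eq:main}. The first is data processing, so (i) is proved.

For (ii) we need the size of the initial error. This is a Gaussian computation, as in~\citep{Ma}, and is carried out in Appendix~\ref{app:facts}.

\begin{fact}\label{fact:init}
Under \ref{A2} and \ref{A3}, $D\ge d$, and the initial law~\eqref{eq:init} satisfies $\KL{\p_0}{\p^*}\le2D$.
\end{fact}

Let $h\le h_*$. Since $\epsilon\le2d$ and $\sqrt2/12<1/8$, part (i) applies. The last term in Eq.~\eqref{eq:main} is at most $50\epsilon/144<\epsilon/2$. The term before it is at most $4De^{-\rho kh/30}$, which is at most $\epsilon/2$ for $k\ge K$. If $\rho\le1$, then $\rho\le\sqrt\rho$ and $D\ge d$ give
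\[
h_0\le\frac{\rho}{1344L_G^{3/2}}\sqrt{\frac\epsilon d}\le h_*.
\]
Substituting $h_0$ into $K$ gives Eq.~\eqref{eq:K} and proves (ii). Part (iii) is (ii) with the constants of Appendix~\ref{app:local}. \qed

\section{Discussion}
The KL divergence need not decrease at a definite rate at each instant. It does decrease by a definite factor over one unit of rescaled time, because in that time a force acting on the momentum can undo any displacement in phase space at quadratic cost. Our proof never differentiates the law of the algorithm, which is why third derivatives of $U$ do not appear.

The argument also has an interpretation in the optimization view of sampling taken in~\citep{Ma}. Average Eq.~\eqref{eq:harnack} over a coupling of $\mathrm{Law}(Z_0)$ with an arbitrary law $\nu$, and use Eq.~\eqref{eq:DV}. For $T\ge1$ this gives
\[
H(T)\le\inf_\nu\Big\{\KL{\nu}{\mu^*}+6\,W_2^2\big(\mathrm{Law}(Z_0),\nu\big)\Big\}+\frac14\err(T),
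\]
where $W_2^2$ is the least mean squared distance over couplings. This form is an instance of the shifted composition rule of Altschuler and Chewi~\citep{AC}. It says that, up to the force error, one block of the algorithm does at least as well as the optimal value of one Wasserstein proximal step~\citep{JKO} on phase space. Lemma~\ref{lem:BGL} plays the role of the linear convergence of proximal steps under a Polyak-\L{}ojasiewicz condition.

As in~\citep{Ma}, the acceleration established here is in $d$ and $\epsilon$. We do not claim that the dependence on $L_G/\rho$ is optimal, and the argument does not recover the faster continuous-time rates known for convex potentials at low friction~\citep{Lu,LL1}.

\appendix

\section{Constants under Local Nonconvexity}\label{app:local}
Following~\citep{Ma,MCJFJ}, call $U$ \emph{locally nonconvex} with radius $R$ and strong convexity $m>0$ if it satisfies \ref{A2}, if $U(0)=0$ and $\nabla U(0)=0$, and if $U(\theta)-\frac m2\lrn\theta^2$ is convex on $\Omega=\{\lrn\theta>R\}$. Convexity on $\Omega$ means that Jensen's inequality holds for every convex combination of points of $\Omega$ that itself lies in $\Omega$.

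For such $U$, it is proved in~\citep{MCJFJ} that \ref{A1} holds with $\rho=\frac m2e^{-16L_GR^2}$. Like~\citep{Ma}, we quote this property of the target. It is used only to give $\rho$ a value in Theorem~\ref{thm:main}(iii).

\begin{fact}\label{fact:normalization}
A locally nonconvex $U$ satisfies \ref{A3} with $C_N=\frac12\ln\frac{4\pi}m$ and $C_M=4L_G^2R^2/m$.
\end{fact}

The proof is in Appendix~\ref{app:facts}. Since $m\le L_G$, Assumption~\ref{A3} also holds with the larger value $C_M=32L_G^3R^2/m^2$ used in~\citep{Ma}. Theorem~\ref{thm:main}(ii) therefore covers the step size computed from that value too.

\section{Hypercontractivity of the Infimal Convolution}\label{app:BGL}
\begin{proof}[Proof of Lemma~\ref{lem:BGL}]
The argument is that of~\citep{BGL}. Let $q(s,z)=Q_sg(z)$, so that $|q|\le\lrn g_\infty$. The infimum is attained at a point $z'$ with $\lrn{z-z'}^2\le4s\lrn g_\infty$. Hence $q$ is Lipschitz on $[\delta,\infty)\times\R^n$ for each $\delta>0$, and is differentiable almost everywhere. At a point of differentiability, with its minimizer $z'$ held fixed, the smooth function $(s,z)\mapsto g(z')+\lrn{z-z'}^2/(2s)$ touches $q$ from above. Their derivatives agree there, so
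\[
\partial_sq=-\frac{\lrn{z-z'}^2}{2s^2}=-\frac12\lrn{\nabla q}^2.
\]
Put $\lambda=1+\alpha s$, $G=e^{\lambda q}$, and $\Lambda(s)=\lambda^{-1}\ln\int G\,\rd\nu$. Then $\Lambda$ is locally Lipschitz on $(0,\infty)$, and for almost every $s$,
\[
\lambda^2\Lambda'(s)\int G\,\rd\nu
=\alpha\Ent_\nu(G)+\lambda^2\int G\,\partial_sq\,\rd\nu
=\alpha\Ent_\nu(G)-\frac12\int\frac{\lrn{\nabla G}^2}G\,\rd\nu\le0.
\]
The last step is the log-Sobolev inequality. It extends to $G$ by mollification, because $G$ is Lipschitz, bounded, and bounded away from zero. Thus $\Lambda$ is nonincreasing. Since $q\le g$, letting the time parameter decrease to $0$ gives $\Lambda(s)\le\ln\int e^g\rd\nu$. Finally, Eq.~\eqref{eq:DV} applied to $\lambda Q_sg$ gives $\int Q_sg\,\rd\mu\le\lambda^{-1}\KL\mu\nu+\Lambda(s)$.
\end{proof}

\section{Proofs of the Auxiliary Facts}\label{app:facts}
\begin{proof}[Proof of Fact~\ref{fact:rho}]
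Take expectations under $\p^*(\theta)$. Assumption~\ref{A1} implies the Poincar\'e inequality with constant $\rho$~\citep[Chapter~5]{BGLbook}, so each coordinate has variance at most $1/\rho$. As second moments are finite and $\nabla U$ grows at most linearly, we may integrate by parts to get $\E[(\theta_1-\E\theta_1)\,\partial_1U]=1$ and $\E(\partial_1U)^2=\E\,\partial_1^2U\le L_G$. The Cauchy--Schwarz inequality now gives $1\le L_G/\rho$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:init}]
By \ref{A2} and \ref{A3}, $U(\theta)\le\frac{L_G}2\lrn\theta^2$. Therefore
\[
\ln\frac{\p_0(\theta)}{\p^*(\theta)}
=\frac d2\ln\frac{L_G}{2\pi}-\frac{L_G}2\lrn\theta^2+U(\theta)+\ln\int e^{-U}
\le\widetilde{C_N}d+C_M\le2D-2d.
\]
It follows that $0\le\KL{\p_0(\theta)}{\p^*(\theta)}\le2D-2d$, and in particular $D\ge d$. The momentum adds $\frac d2(1-\ln2)\le2d$ to the divergence if $r_0\sim\mathcal N(0,\mI/L_G)$, and adds nothing if $r_0\sim\mathcal N(0,\mI/\xi)$.
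\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:normalization}]
For a unit vector $u$, let $\psi(s)=U(su)$, so that $\psi(0)=\psi'(0)=0$. We have $\psi''\ge m$ on $(R,\infty)$, which forces $m\le L_G$, and $\psi''\ge-L_G\ge m-2L_G$ on $[0,R]$. Hence $\psi'(s)\ge ms-2L_GR$ for all $s\ge0$, and
\[
U(\theta)\ge\frac m2\lrn\theta^2-2L_GR\lrn\theta\ge\frac m4\lrn\theta^2-\frac{4L_G^2R^2}m.
\]
Integrating gives $\ln\int e^{-U}\le\frac d2\ln\frac{4\pi}m+4L_G^2R^2/m$.
\end{proof}

\end{document}
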